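# Almost-Linear Secure Evaluation of Analytic Functions for Cryptographically Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear functions are a standard bottleneck in cryptographically private machine learning. We determine their two-party cost up to a subpolynomial factor. Every analytic function of a fixed number of variables can be evaluated on secret shares to $b$ bits with $b^{1+o(1)}$ oblivious transfers and bits of communication. The protocol is perfectly secure against semi-honest parties and never fails. Conversely, every non-affine analytic function needs $b-O(1)$ oblivious transfers.

The best earlier general bound known to us is about $b^{3/2}$ for one variable. For two or more variables, we prove that Boolean circuits cannot attain our bound. The protocol extends to all continuous subanalytic functions. As an application, empirical risk minimization with an analytic convex loss and a non-probabilistic accuracy guarantee has cost almost linear in the bit length of the data, which is almost optimal.

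## 1 Introduction

Two institutions may wish to fit a model to their combined records without disclosing them. Secure computation handles additions and multiplications well, but most likelihoods also contain a non-linear function. This function is usually replaced by a simpler one, so the result is only an approximate solution of the empirical risk minimization (ERM) problem.

Takada et al. [1] showed how to certify such a solution. Their *secure approximation guarantee* (SAG) encloses the loss between two piecewise-linear functions and derives a ball that certainly contains the true solution. A surrogate with $K$ pieces costs $K$ secure comparisons, and accuracy $2^{-b}$ for a curved loss requires $K=\Omega(2^{b/2})$. The true loss, which they denote by $K=\infty$, appears only as an unencrypted benchmark. Behind this trade-off lies a basic question: how much cryptography does a non-linear function need?

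For special functions such as $\exp$ and $\log$, small circuits give a good answer. These circuits use identities that a general loss does not satisfy. What the log-partition functions of all exponential families have in common is analyticity, and even familiar ones such as $\log\Gamma$ and $\log\zeta$ have no almost-linear circuits that we know of.

We prove that analyticity is enough. Our *secure analytic evaluation* (SAE) protocol evaluates any analytic function at the cost of one $b$-bit comparison times $b^{o(1)}$. It starts from a piecewise-polynomial approximation, and its cost is subpolynomial in both the number of pieces and the degree. The polynomial is converted into many small public tables. The parties process these tables locally and interact only to select entries.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $I_\chi$ for the indicator of $\chi$. Logarithms in cost bounds are binary, and $\tilde O(t)$ means $t(\log t)^{O(1)}$. A *$b$-bit number* is an integer multiple of $2^{-b}$. A function is *analytic* on a compact set if it is real-analytic on a neighbourhood of that set. The Chebyshev polynomials are denoted by $T_k$. Implied constants may depend on the fixed function, its number of variables, and the regularization parameter.

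## 2 Preliminaries

### 2.1 Problem statement

**Empirical risk minimization.** Let $w^*$ minimize
$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i\in[n]}\ell(y_i,x_i^\top w),\qquad w\in\mathbb R^d,$$
where $\ell$ is convex in its second argument. As in [1], party A holds the first $d_A$ columns $X_A$ of the data matrix $X$. Party B holds the remaining columns $X_B$ and the labels.

**Secure evaluation.** Let $f:[-1,1]^r\to[-1,1]$ be public. The parties hold vectors $s_A,s_B$ of $b$-bit numbers with $s_A+s_B\equiv s\pmod 8$ and $s\in[-1,1]^r$. A protocol *evaluates $f$ to $b$ bits* if it gives them $b$-bit numbers $g_A,g_B$ modulo 8, with $g_A$ uniform, such that always
$$g_A+g_B\equiv f_b(s)\pmod 8,\qquad |f_b(s)-f(s)|\le2^{-b}.$$
Here $f_b$ is a fixed deterministic function. Other bounded ranges are handled by rescaling.

**Semi-honest model.** Both parties follow the protocol. A party's *view* consists of its input, its coins and everything it receives. A protocol is *perfectly secure* if, given all inputs and outputs, the distribution of each party's view depends only on that party's input and output. In our protocols this distribution can be sampled efficiently.

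### 2.2 Cryptographically secure computation

**Oblivious transfer.** In an oblivious transfer (OT), a sender offers two bits and a receiver learns the one it chooses. Neither learns anything else. We treat OT as an ideal primitive. It can be implemented, for example, with the Paillier cryptosystem used in [1]. The *cost* of a protocol is the number of OT calls plus the number of bits sent.

**Circuits.** The GMW protocol [2] evaluates a Boolean circuit on XOR-shared bits at constant cost per gate. XOR and NOT gates are local. Each of the two cross terms of an AND gate takes one OT, in which the holder of a bit $a$ offers $(\rho,\rho\oplus a)$ for a fresh uniform $\rho$.

We also allow *local steps*. Any string that a party computes from its view is already XOR-shared, the other share being zero. With or without local steps, every bit received is uniform given the whole history, so a view reveals nothing about the other input. If the final shared value is a deterministic function of the inputs, opening it is perfectly secure, because the opening message is determined by the output and the recipient's own share.

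Additive shares become XOR shares through an adder. For the reverse conversion, A picks a uniform $g_A$, and the value minus $g_A$ is opened to B. Both conversions cost $O(b)$.

We use the following standard facts [3]. Multiplication, division with remainder and roots of fixed order on $t$-bit integers have circuits of size $\tilde O(t)$. So do reduction modulo fixed pairwise coprime moduli of total length $t$, and Chinese remaindering for those moduli.

### 2.3 Related works

Secure learning protocols use step functions [4], piecewise-linear functions [1], piecewise polynomials [5], or small tables with function-specific iterations [6].

The best asymptotic method we know for a general analytic function is the algorithm of Paterson and Stockmeyer [7], applied to additive shares. An approximating polynomial has $O(b^r)$ terms and needs $O(b^{r/2})$ non-scalar multiplications, so the cost is $\tilde O(b^{1+r/2})$. Recent progress on multiplication from OT [8, 9] does not change this exponent.

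Better bounds are known in special situations. Elementary and holonomic functions have $\tilde O(b)$ algorithms [3], on which we do not improve. Large batches of simultaneous evaluations benefit from multipoint evaluation [10]. Specific computational assumptions give communication independent of circuit size [11, 12]. Our result concerns a single evaluation of an arbitrary analytic function and assumes nothing beyond OT.

The protocol combines two existing ideas.

- **Cheap table look-up.** Naor and Nissim [13] studied secure circuits with look-up tables. Beimel et al. [14] used two-server private information retrieval (PIR) to reduce OT complexity. Lemma 4 is this idea applied to the PIR scheme of Dvir and Gopi [15], in a form close to [16], with the polynomials of [17].
- **Polynomials as tables.** Kedlaya and Umans [18] evaluate a preprocessed polynomial by splitting exponents into digits and applying Chinese remaindering repeatedly. Lemma 5 and the digit splitting in Theorem 6 are adapted from their work. Their data structure has been used to speed up PIR [19], whereas we use PIR to query it.

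Our OT lower bounds use a transcript argument in the style of [20], and the circuit lower bound uses the counting method of [21].

## 3 Secure Analytic Evaluation (SAE)

The main theorem says that all non-affine analytic functions have the same cost, up to a factor $b^{o(1)}$.

**Theorem 1.** *Let $f:[-1,1]^r\to[-1,1]$ be analytic.*

*(a) A perfectly secure protocol evaluates $f$ to $b$ bits at cost*
$$b\cdot2^{O(\sqrt{\log b\,\log\log b})}=b^{1+o(1)}.\tag{1}$$
*If $f$ is computable in polynomial time, the parties run in time polynomial in $b$.*

*(b) If $f$ is not affine, every perfectly secure protocol that evaluates $f$ to $b$ bits makes at least $b-O(1)$ OT calls.*

All proofs are given in the Appendix.

The upper bound also holds in the presence of singularities. A function is (globally) *subanalytic* if its graph has a first-order definition in terms of real constants, $+$, $\times$, $<$, and analytic functions restricted to cubes. Examples are losses with kinks along analytic curves, worst-case losses $\max_{|\delta|\le1}\ell(y,s,\delta)$ with $\ell$ analytic, and the unique minimizer of a parametric analytic problem over a cube, convex or not.

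**Theorem 2.** *Every continuous subanalytic $f:[-1,1]^r\to[-1,1]$ can be evaluated to $b$ bits with perfect security at cost (1). The parties run in polynomial time, given a public string of polynomial length that depends only on $f$ and $b$.*

These results cannot be obtained by designing better circuits, even if XOR gates are free.

**Proposition 3.** *For each $r\ge2$ there is an analytic $f:[-1,1]^r\to[-1,1]$ such that every AND/XOR/NOT circuit approximating $f$ within $2^{-b}$ on $b$-bit inputs has $\Omega(b^{(r+1)/2})$ AND gates. For $r=2$, the function can be chosen convex in its second argument.*

## 4 SAE implementation with look-up tables

In §4.1 we construct the protocol for piecewise polynomials. In §4.2 we apply it to ERM.

### 4.1 Secure piecewise-polynomial function computation

A *table gate* with $\nu$ address bits computes an arbitrary public function $\{0,1\}^\nu\to\{0,1\}$. Its secure cost is far smaller than the table.

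**Lemma 4.** *A table gate with $\nu\ge2$ address bits can be evaluated on XOR shares, without error, by $2^{O(\sqrt{\nu\log\nu})}$ Boolean gates and local steps taking time $2^{O(\nu)}$.*

A single table for $f$ would have $rb$ address bits, and Lemma 4 would give superpolynomial cost. For polynomials, much shorter addresses suffice.

**Lemma 5.** *Fix $C$ and let $L\ge4$. Let $Q_1,\dots,Q_J$ be integer polynomials in $v\le CL/\log L$ variables, with total degree at most $L^C$ and coefficients at most $2^a$ in absolute value. Assume $J,a\le2^{CL}$. Then the map $(j,z)\mapsto Q_j(z)$, for integers $|z_i|\le2^a$, has a circuit of $aL^{O(1)}$ Boolean and table gates, each table having $O(L)$ address bits. The circuit can be built in time $2^{O(L)}$.*

Cut each axis of $[-1,1]^r$ into $K$ intervals with $b$-bit endpoints. A *$(K,D)$-spline* is a function bounded by 2 in absolute value that is, on each resulting cell, a polynomial of degree less than $D$ in each variable. It need not be continuous.

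**Theorem 6.** *Let $f$ be within $2^{-b-2}$ of a $(K,D)$-spline, and put $L=4+\lceil\log(KDb)\rceil$. Then some $f_b$ with $|f_b-f|\le2^{-b}$ has a circuit of $bL^{O(1)}$ Boolean and table gates, each table having $O(L)$ address bits. Hence $f$ can be evaluated to $b$ bits with perfect security at cost*
$$b\cdot2^{O(\sqrt{L\log L})}=b\,(KDb)^{o(1)}.$$
*Given the Chebyshev coefficients of the pieces, the running time is polynomial in $K$, $D$ and $b$.*

This replaces the factor $K$ of [1] and the factor $\sqrt D$ of [7] simultaneously.

### 4.2 Secure bound computation

When the true loss is used for both surrogates, the SAG ball of [1, Theorem 1] around an approximate solution $\hat w$ is
$$\Big\|w^*-\Big(\hat w-\frac{\nabla F(\hat w)}{2\lambda}\Big)\Big\|\le\frac{\|\nabla F(\hat w)\|}{2\lambda}.\tag{2}$$

Fix a rational $\lambda>0$ and a loss $\ell(y,s)$ with labels in $[-1,1]$. Primes denote derivatives in $s$. Put $G=\max_y|\ell'(y,0)|$, let $R\ge2G/\lambda+1$ be a power of two, and assume that $\ell$ is analytic on $[-1,1]\times[-R,R]$.

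**Theorem 7.** *Let the data consist of $b$-bit numbers, with $\|x_i\|\le1$ and $nd\le2^{b/6}$. Tasks (a) and (b) have perfectly secure protocols that never fail and have cost*
$$\tilde O(ndb)+nb^{1+o(1)}=(ndb)^{1+o(1)}.$$

*(a) Given shares of a vector $\hat w$ of $O(b)$-bit numbers with $\|\hat w\|\le R$, compute shares of a ball that contains the ball (2) and whose radius is larger by at most $2^{-b}$.*

*(b) Give B a vector $\hat w$ of $2b$-bit numbers with $\|\hat w-w^*\|\le2^{-b}$, and give A nothing.*

*(c) Suppose that $\ell'(1,0)\ne\ell'(-1,0)$, $d_A\ge d/2$, $n\ge60$, and $b$ is sufficiently large. Then every perfectly secure protocol for (b) makes at least $ndb/20$ OT calls.*

The condition on $\ell$ in (c) holds for the logistic loss and for every loss of the form $\psi(s)-ys$. Security in (b) is relative to the vector $\hat w$ that B receives. If $d\ge b^\varepsilon$ for a fixed $\varepsilon>0$, all evaluations of the loss together cost only a vanishing fraction of the lower bound in (c).

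## 5 Conclusions

Every non-affine analytic function costs $b^{1+o(1)}$ oblivious transfers at precision $b$. The SAG ball can therefore be computed with the true loss, and the model can be trained to a guaranteed accuracy, at almost optimal cost.

The results are asymptotic. We have not implemented the protocol or optimized its number of rounds, and we make no claim about its speed at ordinary word lengths. It remains open whether the factor $b^{o(1)}$ can be removed. All of it except a polylogarithmic part comes from Lemma 4.

## Appendix

### Proof of Lemma 4 (secure table look-up)

Let $\Theta$ be the table and $\alpha$ the shared address. Split addresses into $h=\lceil\nu/\lceil\log\nu\rceil\rceil$ blocks of at most $\lceil\log\nu\rceil$ bits. Let $\delta(\alpha,\beta)$ count the blocks in which $\alpha$ and $\beta$ differ. For $p\in\{2,3\}$, let $\pi_p\le3\sqrt h$ be the least power of $p$ exceeding $\sqrt h$. Since $\pi_2\pi_3>h$, we have $\alpha=\beta$ exactly when both $\pi_2$ and $\pi_3$ divide $\delta(\alpha,\beta)$.

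For every integer $t\ge0$,
$$\sum_{0\le j<\pi_p}(-1)^j\binom tj\equiv I_{\pi_p\mid t}\pmod p.\tag{3}$$
This is clear for $t=0$. For $t\ge1$ the sum equals $(-1)^{\pi_p-1}\binom{t-1}{\pi_p-1}$, and Lucas's theorem gives (3).

Define $u(\alpha)\in\{0,1\}^k$ with one coordinate for each assignment of values to at most $3\sqrt h$ blocks. The coordinate is 1 if $\alpha$ agrees with the assignment. Then
$$k\le(2h\nu+1)^{3\sqrt h}=2^{O(\sqrt{\nu\log\nu})}.$$
The number $\binom{\delta(\alpha,\beta)}j$ counts the sets of $j$ blocks in all of which $\alpha$ differs from $\beta$. For fixed $\beta$ and $j\le3\sqrt h$, it is therefore a sum of coordinates of $u(\alpha)$. By (3), there are explicit vectors $v_\beta\in\mathbb F_2^k$ and $v'_\beta\in\mathbb F_3^k$ such that
$$\langle u(\alpha),v_\beta\rangle=1-I_{\pi_2\mid\delta(\alpha,\beta)}\ \text{ in }\mathbb F_2,\qquad\langle u(\alpha),v'_\beta\rangle=I_{\pi_3\mid\delta(\alpha,\beta)}\ \text{ in }\mathbb F_3.$$

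The protocol is as follows.

1. With $O(k\nu)$ gates, compute shares $q_A\oplus q_B=u(\alpha)$.
2. Each party $P$ locally computes $W_P=\sum_\beta\Theta(\beta)(-1)^{\langle q_P,v_\beta\rangle}v'_\beta\in\mathbb F_3^k$.
3. With $O(k)$ gates, compute shares of the bit that is 1 when $\langle u(\alpha),W_A+W_B\rangle\ne0$ in $\mathbb F_3$.

The inner product in step 3 equals
$$\sum_\beta\Theta(\beta)(-1)^{\langle q_A,v_\beta\rangle}\big(1+(-1)^{\langle u(\alpha),v_\beta\rangle}\big)\langle u(\alpha),v'_\beta\rangle.$$
Every term with $\beta\ne\alpha$ vanishes, leaving $\pm2\Theta(\alpha)$. The output is thus $\Theta(\alpha)$ for every choice of shares. Step 2 takes time $2^\nu(k\nu)^{O(1)}=2^{O(\nu)}$. ∎

### Proof of Lemma 5 (integer polynomials from small tables)

Each $Q_j$ has at most $(L^C+1)^v=2^{O(L)}$ monomials. Hence $|Q_j(z)|<2^{t-1}$ for some $t=aL^{O(1)}$. The first $t$ primes have product at least $2^t$, so the residues of $Q_j(z)$ modulo these primes determine it. Each of these primes has $O(\log t)=O(L)$ bits. By §2.2, reducing all $z_i$ modulo all of them, and reconstructing the result at the end, takes $aL^{O(1)}$ gates. It remains to compute each residue $Q_j(z)\bmod p$ with $L^{O(1)}$ gates.

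Fix $p$. Reduce the coefficients of $Q_j$ and the entries of $z$ into $\{0,\dots,p-1\}$, obtaining $Q_{j,p}$ and $z^{(p)}$. The integer $V=Q_{j,p}(z^{(p)})$ is congruent to $Q_j(z)$ modulo $p$, and
$$0\le V\le2^{O(L)}p^{L^C+1}<2^{t'}$$
for some $t'=L^{O(1)}$. So $V$ is determined by its residues modulo the first $t'$ primes $q$, each of which has $O(\log L)$ bits.

For fixed $p$ and $q$, the residue $V\bmod q$ depends only on $j$ and $z^{(p)}\bmod q$. These occupy
$$\lceil\log J\rceil+v\cdot O(\log L)=O(L)$$
bits. Each bit of $V\bmod q$ is therefore one table gate. The reductions modulo $q$, the reconstruction of $V$, and its reduction modulo $p$ involve only $L^{O(1)}$-bit integers and take $L^{O(1)}$ gates.

There are $2^{O(L)}$ tables with $2^{O(L)}$ entries each, and each entry can be computed in time $2^{O(L)}$. ∎

### Proofs of Theorem 6 and Theorem 1(a) (the SAE protocol)

**Locating the cell.** For each coordinate $h\in[r]$, perform a binary search among the breakpoints, reading each breakpoint with $O(b)$ table gates. With $O(bL)$ gates in total, this yields the index $j$ of the cell containing $s$ and the endpoints of that cell. Let $\xi_h\in[-1,1]$ be the coordinate $s_h$ after the affine map that sends its interval to $[-1,1]$. On the cell, the spline equals
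$$\sum_{k\in\{0,\dots,D-1\}^r}c_{jk}\prod_{h\in[r]}T_{k_h}(\xi_h).\tag{4}$$
The integral formula for Chebyshev coefficients gives $|c_{jk}|\le2^{r+1}$.

**Lowering the degree.** Let $E$ be the power of two in $[L,2L)$, and let $m=\max(1,\lceil\log_ED\rceil)$. Put
$$\zeta_h=\xi_h+\mathrm i\sqrt{1-\xi_h^2},\qquad\zeta_{h\mu}=\zeta_h^{E^\mu}\quad(0\le\mu<m).$$
If $k_h$ has base-$E$ digits $k_{h\mu}$, then
$$T_{k_h}(\xi_h)=\operatorname{Re}\prod_\mu\zeta_{h\mu}^{k_{h\mu}}.$$
Thus (4) equals $P_j(u)$, where $P_j$ is a real polynomial and $u\in[-1,1]^v$ lists the real and imaginary parts of the $\zeta_{h\mu}$. Here $v=2rm=O(L/\log L)$. The total degree of $P_j$ is at most $\Delta=rmE=O(L^2)$, so it has $2^{O(L)}$ monomials. The absolute values of its coefficients sum to at most $2^{r+1}D^r2^\Delta=2^{O(L^2)}$.

**Rounding.** By these bounds, there is $a=b+O(L^2)$ with the following property. If the coefficients of $P_j$ and the entries of $u$ each move by at most $2^{-a}$, with $u$ staying in $[-1,1]^v$, then $P_j(u)$ changes by at most $2^{-b-2}$. Let $\tilde P_j$ be $P_j$ with its coefficients rounded to $a$-bit numbers.

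We next compute a vector $\tilde u$ of $a$-bit numbers within $2^{-a}$ of $u$ in each entry. Computing $\xi_h$ to $2a'$ bits gives $\zeta_h$ with error $O(2^{-a'})$, since the square root is $\frac12$-Hölder. The $\zeta_{h\mu}$ then need at most $\log D$ squarings. Near the unit circle, each squaring multiplies the error by at most 3 and adds a rounding error $O(2^{-a'})$. So $a'=a+O(L)$ suffices. We round the results and clip them to $[-1,1]$. This stage takes $bL^{O(1)}$ gates.

**Evaluation.** The polynomial $Q_j(z)=2^{a(\Delta+1)}\tilde P_j(2^{-a}z)$ has integer coefficients of $bL^{O(1)}$ bits. Lemma 5, with $J=K^r$, computes $Q_j(2^a\tilde u)$ exactly, and hence $\tilde P_j(\tilde u)$. Let $f_b(s)$ be the nearest $b$-bit number. Its distance from $f(s)$ is at most
$$2^{-b-2}+2^{-b-2}+2^{-b-1}=2^{-b}.$$

The circuit has $bL^{O(1)}$ gates and is built in time $2^{O(L)}$. Replace each table gate by Lemma 4 and convert the shares as in §2.2. The result consists of Boolean gates and local steps and computes a deterministic value, so it is perfectly secure. This proves Theorem 6.

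If $f$ is analytic, it extends holomorphically to a product of Bernstein ellipses. Its tensor-product Chebyshev interpolants therefore converge geometrically (apply [22, Ch. 8] in each variable). We may take $K=1$ and $D=O(b)$, so that $L=O(\log b)$. The coefficients are computed from $O(b^r)$ values of $f$. This proves Theorem 1(a). ∎

### Proof of Theorem 1(b) (lower bound)

We first prove a lemma that is also used for Theorem 7.

**Lemma 8.** *Consider a protocol with at most $t$ OT calls on inputs $(z,y)\in\mathcal Z\times\mathcal Y$. Suppose that the distribution of A's view does not depend on $y$, and that one fixed view of B has positive probability for every $z\in\mathcal Z$. Then there are a subset $\mathcal Z'$ with $|\mathcal Z'|\ge2^{-t}|\mathcal Z|$, views $\alpha_z$ of A for $z\in\mathcal Z'$, and views $\beta_y$ of B for $y\in\mathcal Y$, such that every pair $(\alpha_z,\beta_y)$ occurs in an execution on $(z,y)$.*

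*Proof.* For each $z$, choose an execution that produces the fixed view of B, and let $\alpha_z$ be A's view in it. Define A's *interface* as the record of everything she sends and receives, including her inputs to and outputs from OT.

B's view determines this interface except for one bit per OT call. That bit is the unchosen bit when A is the sender, and the choice bit when A is the receiver. Hence some set $\mathcal Z'$ of at least $2^{-t}|\mathcal Z|$ inputs has a common interface.

Fix $z_0\in\mathcal Z'$. For each $y$, the view $\alpha_{z_0}$ has positive probability on $(z_0,y)$. Let $\beta_y$ be B's view in such an execution. Replacing A's input and coins by those of $\alpha_z$, for any $z\in\mathcal Z'$, preserves the interface step by step. So $(\alpha_z,\beta_y)$ also occurs. ∎

Now let $f$ be analytic and not affine. Its Hessian is non-zero at some interior point $s_0$ with dyadic coordinates. The corresponding quadratic form is non-zero on some $\theta$ that is a unit coordinate vector or a sum of two. Put $\varphi(z)=f(s_0+z\theta)$. There are a dyadic $\tau>0$ and $c>0$ with $|\varphi''|\ge c$ on $[0,2\tau]$.

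For large $b$, let A's share be $s_0+z\theta$, where $z$ ranges over the $b$-bit numbers in $[0,\tau]$. Let B's share be $0$ or $\tau\theta$. Each output share is uniform, so each party's view has a distribution independent of the other's input. Lemma 8 applies.

In the executions it provides, A's output depends only on $z$, and B's output depends only on B's input. For $z,z'\in\mathcal Z'$, the alternating sum of the four reconstructed outputs is therefore $0$ modulo 8. Since $|f|\le1$, it is exactly 0. Consequently
$$c\tau|z-z'|\le|\varphi(z+\tau)-\varphi(z)-\varphi(z'+\tau)+\varphi(z')|\le4\cdot2^{-b}.$$
Thus $|\mathcal Z'|=O(1)$, while $|\mathcal Z|\ge\tau2^b$. Hence $t\ge b-O(1)$. ∎

### Proof of Theorem 2 (subanalytic functions)

We use three published facts about globally subanalytic sets and functions.

1. Each such function is computed by a finite program without loops, using real constants, arithmetic operations, roots of fixed order, sign tests, and analytic functions restricted to cubes [23, §2]. An operation outside its domain returns 0.
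2. A positive such function of $\delta$ lies between $\delta^C$ and $\delta^{-C}$ for some $C$ and all small $\delta>0$. A continuous such function on a compact set is Hölder [24].
3. Each such function is continuous and has locally constant sign outside a closed, nowhere dense subanalytic set. For any set of this kind, there are a direction $\theta$ and an integer $c$ such that every line parallel to $\theta$ meets it in at most $c$ points [25, Chs. 3 and 7].

Extend $f$ to $\mathbb R^r$ by clipping the coordinates, and take a program for it. Regard every intermediate value and tested quantity as a function of the input, including the quantities that test whether an argument lies in a cube. Let $\Sigma$ be a non-empty exceptional set for all these functions, with $\theta$ and $c$ as in fact 3.

**Points far from $\Sigma$.** The points of $[-2,2]^r$ at distance at least $\eta$ from $\Sigma$ form a compact set, on which all these functions are continuous with locally constant sign. By compactness and fact 2, their non-zero values have modulus between $\eta^{C}$ and $\eta^{-C}$ for small $\eta$.

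For $\eta=2^{-O(b)}$, simulate the program in fixed-point arithmetic, treating values of modulus below $\eta^C/2$ as zero. Use the circuits of Theorem 1(a) for the analytic operations, with arguments clipped to their cubes. There are constantly many steps, and each amplifies errors by at most $\eta^{-O(1)}$. With a sufficiently large precision $O(b)$, all tests are thus decided correctly at these points, and the output has error at most $2^{-b-3}$. At other points the circuit returns some arbitrary value.

**Arbitrary points.** For $s\in[-1,1]^r$ and small $\delta>0$, consider the points $s+j\delta\theta$ for $j\in[2c+1]$. At most $c$ of them lie in $\Sigma$, so the median of their distances to $\Sigma$ is positive. This median is continuous in $s$. Its minimum over the cube is a positive subanalytic function of $\delta$, and so is at least $\delta^{C'}$ by fact 2.

By Hölder continuity, choose $\delta=2^{-O(b)}$ so that $f$ is within $2^{-b-3}$ of $f(s)$ at all these points. Run the simulation at each of them with $\eta=\delta^{C'}$. At least $c+1$ of the $2c+1$ outputs are within $2^{-b-2}$ of $f(s)$, and hence so is their median. Round the median to $b$ bits.

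This circuit uses constantly many analytic evaluations at precision $O(b)$ and $\tilde O(b)$ further gates. The public string lists the constants and the approximating polynomials. ∎

### Proof of Proposition 3 (circuits do not suffice)

Take independent uniform $\xi_k\in[-1,1]$ for $k\in\mathbb Z_{\ge0}^r$, write $|k|=\sum_hk_h$, and put
$$f(s)=2^{-r}\sum_k\xi_k2^{-|k|}\prod_hT_{k_h}(s_h).$$
Every such $f$ is analytic and satisfies $|f|\le1$. Its first and second derivatives are bounded independently of $\xi$.

If one circuit approximates two such functions within $2^{-b}$ at all $b$-bit points, they differ by $O(2^{-b})$ everywhere. Their parameters $\xi_k$ with $|k|\le b/2$ then differ by $O(2^{-b/2})$. There are $\Omega(b^r)$ such indices. A fixed circuit therefore succeeds with probability $2^{-\Omega(b^{r+1})}$.

In a circuit with $t$ AND gates, each AND input and each output is an $\mathbb F_2$-affine function of $t+O(b)$ wires. Such circuits compute at most $2^{O((t+b)^2)}$ functions. For $r\ge2$ and $t=\varepsilon b^{(r+1)/2}$ with $\varepsilon$ small, the probability that any of them succeeds is summable over $b$. The Borel–Cantelli lemma gives the claim.

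For $r=2$, add a sufficiently large fixed multiple of $s_2^2$ and rescale. This makes $f$ convex in $s_2$ and does not affect the argument. ∎

### Proof of Theorem 7 (secure bounds and training)

Strong convexity gives $\|w^*\|\le\|\nabla F(0)\|/\lambda\le G/\lambda$. There is a constant $M$ such that, on $\|w\|\le R$, we have $\lambda I\preceq\nabla^2F\preceq MI$ and $\nabla^2F$ is $M$-Lipschitz. Let $\varepsilon=2^{-Cb}$ for a large constant $C$. We describe deterministic circuits with table gates, so security follows from §2.2 and Lemma 4.

**(a)** Compute the margins $x_i^\top\hat w$, apply Theorem 1(a) to $\ell'$ at precision $O(b)$, and multiply by $X^\top$. This gives $\nabla F(\hat w)$ within $\varepsilon$ at cost $\tilde O(ndb)+nb^{1+o(1)}$. Compute the centre and radius of (2) within $2^{-b-2}$ each, and add $2^{-b-1}$ to the radius.

**(b)** Start at $w=0$. The step $w\leftarrow w-\nabla F(w)/M$ contracts the distance to $w^*$ by a factor $1-\lambda/M$. With errors $O(\varepsilon)$, the iterates stay in $\|w\|\le R$, and constantly many steps bring them within any prescribed constant distance of $w^*$.

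Then use Newton's method. Compute a gradient approximation $g$ and approximations $h_i\ge0$ of $\ell''(y_i,x_i^\top w)$, all within $\varepsilon$. Put $H=\lambda I+X^\top\operatorname{diag}(h)X/n$, without forming this matrix. Find $z$ with $\|g-Hz\|\le\varepsilon$, and replace $w$ by $w-z$. Taylor's theorem gives
$$\|w-z-w^*\|=O(\|w-w^*\|^2+\varepsilon).$$
So $O(\log b)$ steps reach error $2^{-b-1}$. Rounding to $2b$-bit numbers adds at most $2^{-b-1}$.

It remains to solve each linear system with $\tilde O(ndb)$ gates, for which we use classical iterative refinement in recursive form. Near $w^*$ we have $\|g\|\le1$. For such $g$, the procedure $S_p(g)$ returns $z$ with $\|g-Hz\|\le2^{-p}$, which implies $\|z\|\le2/\lambda$.

For $p\le6$, it performs constantly many steps $z\leftarrow z+(g-Hz)/(M+1)$ from $z=0$, at precision $O(\log 2nd)$. For $p>6$, it sets $p'=\lceil p/2\rceil+2<p$ and proceeds as follows.

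1. Compute $z_1=S_{p'}(g)$.
2. Compute $g'$ within $2^{-p-2}$ of $g-Hz_1$. Then $\|g'\|\le2^{1-p'}$.
3. Return $z_1+2^{1-p'}S_{p'}(2^{p'-1}g')$.

The residual is at most $2^{-p-2}+2^{1-2p'}<2^{-p-1}$. This leaves room to round the result to $O(p+\log nd)$ bits. Step 2 reads only the leading $O(p+\log nd)$ bits of $X$, $h$, $g$ and $z_1$, and takes $\tilde O(ndp)$ gates. At recursion depth $j\le\lceil\log p\rceil$ there are at most $2^j$ calls, each with parameter at most $p/2^j+5$. The total size is therefore $\tilde O(ndp)$, and we take $p=Cb$.

**(c)** Set $X_B=0$. Let each entry of $X_A$ range over the multiples of $2^{-\lfloor3b/4\rfloor}$ in $[0,2^{-b/2}]$. For large $b$, this gives at least $2^{nd_Ab/5}\ge2^{ndb/10}$ matrices.

For each of them, $\|x_i\|\le2^{-b/3}$, and hence $\|w^*\|=O(2^{-b/3})$. The condition $\nabla F(w^*)=0$ gives
$$w^*=-\frac1{n\lambda}\sum_i\ell'(y_i,0)\,x_i+O(2^{-b}).\tag{5}$$

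Fix all labels equal to 1. B's output takes at most $2^{3db}$ values, so one output is possible for a set $\mathcal Z$ of at least $2^{ndb/10-3db}$ matrices. By perfect security, one view of B is then possible for all of them. Party A has no output, so the distribution of her view does not depend on the labels. Apply Lemma 8 with $\mathcal Y=\{-1,1\}^n$.

For each label vector, a single output of B is now within $2^{-b}$ of $w^*$ for every matrix in $\mathcal Z'$. By (5), changing only $y_i$ from $1$ to $-1$ changes $w^*$ by
$$\frac{\ell'(1,0)-\ell'(-1,0)}{n\lambda}\,x_i+O(2^{-b}).$$
Hence corresponding rows of any two matrices in $\mathcal Z'$ differ by $O(n2^{-b})=O(2^{-5b/6})$. For large $b$ this is less than the spacing of the entries, so $|\mathcal Z'|=1$. The number of OT calls is therefore at least $ndb/10-3db$, which is at least $ndb/20$ for $n\ge60$. ∎
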